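# How Much Does Expressive Power Cost in Knowledge Graph Foundation Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge graph foundation models become more expressive when given larger motifs, and they also become slower. We prove that a better equivariant architecture cannot remove this slowdown. Our setting allows arbitrary equivariant computations on sparse tensors indexed by entities and relations, with no limit on depth, width or precision. For every motif, we determine up to a constant factor the least cost of attaining its expressive power, as a function of the numbers of entities and relations. For tree-shaped motifs, which include all paths and stars, we also determine the dependence on the number of facts. In particular, a path or star with $k$ relations costs $\Theta(|E||R|^{k-1})$. The lower bounds are unconditional, and they apply even to approximating one fixed two-layer model within a constant error. A randomized algorithm achieves that approximation in near-linear time. Equivariant computation can therefore be more expensive than invariance in distribution by a polynomial of any degree.

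## 1 Introduction

Knowledge graph foundation models (KGFMs) predict links in knowledge graphs (KGs) whose entities and relations were absent from training. They describe a relation by how it meets other relations. Huang et al. (2025) formalized this in the MOTIF framework: each match of a small pattern, or *motif*, creates a hyperedge between relations, and messages are passed along these hyperedges.

Huang et al. showed that longer paths and wider stars keep adding expressive power. They also measured the cost. On FB15k-237, moving from 2-paths to 3-paths takes the hypergraph from about 81 thousand edges to 4.3 million. They ask how expressiveness trades off against scalability, and leave a more efficient design to future work.

**Example 1.1.** The 3-star motif joins three relations whenever they point to a common entity. Consider the degree of a relation $r$ in the resulting hypergraph. If triples were counted once per witnessing entity, two rounds of ordinary message passing would compute it in linear time. MOTIF counts each triple only once. The obvious way to remove duplicates is to list all triples with their witnesses, which can take $|E||R|^2$ steps. Could another architecture obtain the same distinctions without that list? △

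Comparing motif sets inside MOTIF cannot answer this question. Nor can a lower bound on Weisfeiler–Leman (WL) dimension, since a tensor of high order may be sparse and cheap.

**Approach.** We define *equivariant programs*, which may apply arbitrary functions to sparse tensors and pay only for stored entries. We then construct two links that a simple MOTIF instance separates by a constant margin. A program that separates them must store an entry whose indices cover a prescribed part of the motif. The symmetries of the graph force it to store the whole orbit of that entry.

**Contributions.** Write $n,m,\rho$ for the numbers of entities, facts and relations, and $k$ for the number of relations in a motif.

- For **every motif**, we determine the optimal cost in terms of $n$ and $\rho$ (Theorem 6.3). The bounds that Huang et al. give for ULTRA and for their 3-path model are optimal among equivariant programs of bounded order.
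- For **every tree-shaped motif**, we determine it in terms of all three parameters (Theorem 6.4).
- Every motif costs $\Omega(m\rho^{k-1})$ (Theorem 6.5). The clique-embedding lower bounds of fine-grained complexity hold unconditionally for equivariant programs, which gives optimal exponents for cycles and cliques (Theorem 6.6).
- We separate equivariance from invariance in distribution: one approximation task costs $\Omega(m^k)$ under the first and $m\log^{O(k)}m$ under the second (Corollary 6.8).

The proofs are in Appendices A and B.

## 2 Related work

**KGFMs.** InGram (Lee et al., 2023) and ULTRA (Galkin et al., 2024) pass messages on a graph of relations, which MOTIF extends to hypergraphs. Other designs alternate entity and relation updates (TRIX; Zhang et al., 2024), use graphlets (Amouzouvi et al., 2026), or run a plain graph neural network on reified facts (Pradel, 2026). Flock (Kim et al., 2026) uses invariance in distribution to distinguish symmetric relations. We give a computational reason for the same relaxation.

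**WL dimension.** The closest earlier result is due to Göbel, Goldberg and Roth (2024), who determine the WL dimension of counting the answers to a conjunctive query. We borrow their idea of applying the construction of Cai, Fürer and Immerman (1992) to copies of a query glued along its free variables. They bound tensor order for exact counting. We bound stored entries at any order, on sparse inputs, and with a margin independent of the order. Moving the parity defect by a pursuit strategy is standard (Dawar and Richerby, 2007). Our programs are a sparse, adaptive version of the tensor language of Geerts and Reutter (2022).

**Restricted models of computation.** Orbit counting underlies lower bounds for symmetric circuits (Anderson and Dawar, 2017; Dawar, Pago and Seppelt, 2025), whose wiring does not adapt to a sparse input. Leinders and Van den Bussche (2007) prove a linear-versus-quadratic dichotomy for intermediate results in relational algebra. Fan, Koutris and Zhao (2023) derive conditional lower bounds from clique embeddings, building on Marx (2013). They also prove unconditional bounds for semiring circuits (2024). Our programs may count, subtract and apply arbitrary functions, so monotonicity arguments do not apply. Our upper bounds adapt the methods of Yannakakis (1981) and Marx (2013).

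## 3 Preliminaries

**Knowledge graphs.** A KG $G=(V,E,R)$ has disjoint finite sets $V$ of entities and $R$ of relations, and a set $E$ of facts $r(a,b)$. A *link* $q(u,v)$ is a possible fact. A *homomorphism* $(\pi,\phi)$ maps entities to entities and relations to relations, preserving facts.

Let $\mathcal G(n,m,\rho)$ contain the KGs with at most $n$ entities, $m$ facts and $\rho$ relations. We always assume $\max(n,\rho)\le m\le n^2\rho$.

**Motifs.** A $k$-ary *motif* is a KG $P=(X,E_P,\Lambda)$ with $\Lambda=\{\alpha_1,\dots,\alpha_k\}$, in which every $\alpha_i$ occurs in a fact. We call the members of $X\cup\Lambda$ *variables*. The *entity graph* $J_P$ joins distinct members of $X$ that share a fact, and must be connected. Put
$$\mathrm{Eval}(P,G)=\{(\phi(\alpha_1),\dots,\phi(\alpha_k)) : (\pi,\phi)\text{ is a homomorphism }P\to G\}.$$

We assume throughout that $P$ is *reduced*: every endomorphism that permutes $\Lambda$ is an automorphism. This loses nothing. Otherwise, a power of an offending endomorphism fixes $\Lambda$ pointwise, and its image is a smaller motif with the same evaluation.

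A motif is *trivial* if it is a single fact $\alpha(x,y)$ with $x\ne y$. It is *tree-shaped* if $J_P$ is a tree, and *repetition-free* if each $\alpha_i$ occurs in exactly one fact.

**MOTIF.** An instance of $\mathrm{MOTIF}(\mathcal F)$ first passes messages on the hypergraph with nodes $R$ and hyperedges $\mathrm{Eval}(P,G)$, $P\in\mathcal F$, starting from the indicator of $q$. A message depends on the motif, the receiver's position and the features in the other positions. The instance then passes messages on $G$, with $u$ marked, using the relation features as edge labels. The final feature of $v$ encodes $q(u,v)$.

**Decompositions and brambles.** The graph $H_P$ has vertex set $X\cup\Lambda$. Two distinct variables are adjacent if they share a fact or both belong to $\Lambda$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a nonempty family of connected, pairwise touching sets. A *cover* of a bramble is a set meeting all its members.

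## 4 Equivariant programs: a general cost model for KGFMs

Let $\Omega=V\cup R$. A *table* of order $j$ is a function on $\Omega^j$. Its values are arbitrary objects, with $\bot$ meaning "not stored". Its *rows* are the tuples whose value is not $\bot$.

On input $(G,q(u,v))$, an *equivariant program* starts with the indicator tables of $V,R,E,\{q\},\{u\},\{v\}$, whose values are $1$ and $\bot$. It creates further tables by two operations.

1. **Combine.** For earlier tables $T_1,\dots,T_s$ and any function $f$, set
$$T(\bar a)=f\big(T_1(\bar a[\iota_1]),\dots,T_s(\bar a[\iota_s]),\mathrm{eq}(\bar a)\big).$$
Here each $\iota_i$ is a sequence of positions, and $\mathrm{eq}(\bar a)$ records which entries of $\bar a$ are equal.

2. **Aggregate.** For an earlier table $T'$, let $T(\bar a)$ be the multiset of the stored values $T'(\bar a,\bar b)$, or $\bot$ if there are none.

The program chooses its next operation, or halts with an output, as an arbitrary function of the order-zero tables computed so far. Its *order* is the largest order of a table. Its *cost* is the total number of rows, including the input.

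We do not charge for the size of a value or for evaluating $f$, and a join followed by a filter pays only for the surviving rows. These conventions strengthen the lower bounds.

## 5 KGFMs captured by equivariant programs

Joins, unions, projections and grouped counts are all available. Programs therefore cover conditional message passing, attention, sparse and dense higher-order networks, and networks over families of subgraphs indexed by tuples. They can also choose which entries to keep from learned features or global statistics.

Once the tables $\mathrm{Eval}(P,G)$ exist, each layer of any MOTIF instance costs $O(m+\sum_P|\mathrm{Eval}(P,G)|)$.

A TRIX layer costs only $O(m)$ in this model. Each entity first collects the features of its incident relations, with their head and tail counts. Each relation then collects these multisets from its incident entities, along with their features and its own counts. This determines the multiset of TRIX messages that the relation receives.

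The model excludes random features and algorithms that use an ordering of the elements, such as fast matrix multiplication and canonical labelling. It also excludes creating new indices by merging elements.

## 6 The price of expressive power

All our lower bounds use one MOTIF instance. Let $\deg(r)$ count the tuples of $\mathrm{Eval}(P,G)$ with first entry $r$. The *probe* assigns to $q(u,v)$ the value
$$\operatorname*{mean}_{r(a,v)\in E}\ \exp\big(\mathrm i\ln(1+\deg(r))\big)\in\mathbb C\cong\mathbb R^2,$$
where an empty mean is zero. It has one relation layer with sum aggregation and one entity layer with mean aggregation.

A *$P$-gap* is a pair of links in one KG whose probe values are at distance at least
$$\varepsilon_k=\frac1{8k^{k-1}}.$$
Any architecture as expressive as $\mathrm{MOTIF}(\mathcal F)$, with $P\in\mathcal F$, must separate every $P$-gap. So must any model that approximates the probe with error below $\varepsilon_k/2$.

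**Definition 6.1.** Let $g$ be a function of $(n,m,\rho)$.

- The *price* of $P$ is $O(g)$ if a program of bounded order builds the table $\mathrm{Eval}(P,G)$ at cost $O(g)$ on $\mathcal G(n,m,\rho)$.
- The price is $\Omega(g)$ if, for every $K$, there is a constant $c$ with the following property. Whenever $n,\rho\ge c$, some KG in $\mathcal G(n,m,\rho)$ has a $P$-gap that no program of order at most $K$ separates without a table of at least $g/c$ rows.

Price $\Theta(g)$ thus means that cost $O(g)$ suffices to run every instance of $\mathrm{MOTIF}(\{P\})$, while no architecture of bounded order and cost $o(g)$ is as expressive, whatever its parameters. For a finite motif set, take the largest price.

### 6.1 When is a motif expensive?

Let $A$ be a finite abelian group with a subgroup $A_w$ for each variable $w$. For a set $B$ of variables, put
$$\mathrm{wt}(B)=\Big[A:\bigcap_{w\in B}A_w\Big].$$
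We call this system a *padding* if, for some $D$, we have $\mathrm{wt}(\{\alpha\})=D$ for all $\alpha\in\Lambda$ and $\mathrm{wt}(\Lambda)=D^k$. For a bramble $\mathcal B$, let $\mathrm{wt}(\mathcal B)$ be the least weight of a cover.

**Theorem 6.2.** *For every nontrivial motif $P$ and every $K\ge3$, there is a constant $c$ such that the following holds. For every padding, every bramble $\mathcal B$ of $H_P$ and every integer $N\ge1$, there is a KG with at most*
$$cD\ \text{ relations},\qquad cN\max_{x\in X}\mathrm{wt}(\{x\})\ \text{ entities},\qquad cN\max_{\alpha(x,y)\in E_P}\mathrm{wt}(\{x,\alpha,y\})\ \text{ facts},$$
*and a $P$-gap in it, such that:*

1. *every program of order at most $K$ that separates the gap has a table with at least $\mathrm{wt}(\mathcal B)$ rows;*
2. *every program of any order that separates it has a table with at least $\min\{\mathrm{wt}(\mathcal B),N^{K+1}\}$ rows.*

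The large table occurs in at least one of the two runs. The size of the input depends on the weights of single facts, whereas the cost depends on the weight of a whole cover.

### 6.2 Exact prices

Let $W_P(n,\rho)$ be the minimum, over tree decompositions of $H_P$, of the largest value of $n^{|B\cap X|}\rho^{|B\cap\Lambda|}$ on a bag $B$.

**Theorem 6.3.** *When the number of facts is unrestricted, that is, $m=n^2\rho$, every motif $P$ has price*
$$\Theta\big(n^2\rho+W_P(n,\rho)\big).$$

Now let $P$ be tree-shaped. Removing an edge $xy$ of $J_P$ leaves two sides $X_x$ and $X_y$. Let $\Lambda_x$ contain the relation variables of the facts with an endpoint in $X_x$, and define $\Lambda_y$ likewise. Put
$$b=\max_{xy}\min\{|\Lambda_x|,|\Lambda_y|\},$$
with $b=1$ if $|X|=1$.

**Theorem 6.4.** *Every tree-shaped $k$-ary motif has price*
$$\Theta\big(m\rho^{b-1}+\min\{m,n\rho\}\,\rho^{k-1}\big).$$

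A $k$-star has $b=1$, and a $k$-path has $b=\lceil k/2\rceil$.

The next two results allow motifs of any shape. They take $n=m$, so the number of entities is not separately restricted.

**Theorem 6.5.** *Every $k$-ary motif has price $\Omega(m\rho^{k-1})$. This is tight for every repetition-free motif when $\rho\ge\sqrt m$. For each $\varepsilon>0$, the lower bound $\Omega(m^{1-\varepsilon}\rho^{k-1})$ holds even against programs of unbounded order.*

A *clique embedding* in a graph $J$ is a list of $s$ connected, pairwise touching vertex sets. Its *load* $\lambda$ is the largest number of them that meet one edge.

A *polymatroid* is a monotone submodular set function vanishing on $\emptyset$. The *submodular width* $\mathrm{subw}(J)$ is the maximum of $\min_{\text{decompositions}}\max_{\text{bags }B}h(B)$ over polymatroids $h$ with $h(e)\le1$ on every edge $e$.

**Theorem 6.6.** *Let $|X|\ge2$. For every clique embedding in $J_P$, the price of $P$ is $\Omega(m^{s/\lambda})$. For every $\varepsilon>0$, it is $O(\rho^km^{\mathrm{subw}(J_P)+\varepsilon})$.*

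For a cycle of length $j$, the best ratio $s/\lambda$ and the submodular width both equal $2-1/\lceil j/2\rceil$. For a $j$-clique, both equal $j/2$ (see Fan et al., 2023). These are therefore the optimal exponents for any fixed, sufficiently large vocabulary.

### 6.3 Consequences for the design of KGFMs

**Existing constructions are optimal.** Theorem 6.4 gives the following prices.

| Motifs | $m=n^2\rho$ | $n=m$ |
|---|---|---|
| 2-paths (ULTRA) | $\Theta(n^2\rho+n\rho^2)$ | $\Theta(m\rho)$ |
| 3-paths | $\Theta(n^2\rho^2+n\rho^3)$ | $\Theta(m\rho^2)$ |
| $k$-paths | $\Theta(n^2\rho^{\lceil k/2\rceil}+n\rho^k)$ | $\Theta(m\rho^{k-1})$ |
| $k$-stars | $\Theta(n^2\rho+n\rho^k)$ | $\Theta(m\rho^{k-1})$ |

The first two entries of the middle column are the upper bounds in Appendix I of Huang et al. (2025).

**Linear cost is rare.**

**Corollary 6.7.** *For $n=m=\rho$, a motif has price $O(m)$ if it is unary and tree-shaped. Otherwise its price is $\Omega(m^{3/2})$.*

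In particular, no equivariant program with tables of linear size is as expressive as ULTRA. Zhang et al. (2024) state that TRIX subsumes ULTRA, whose relation graph they describe by counts of shared entities. By Section 5, this inclusion fails for the unweighted relation graph of ULTRA as formalized by Huang et al.

**Randomness avoids the price.**

**Corollary 6.8.** *Let $P$ be tree-shaped and repetition-free with $k\ge2$, and fix $0<\varepsilon<\varepsilon_k/2$. Consider approximating the probe value of a given link within $\varepsilon$ on $\mathcal G(m,m,m)$.*

1. *Every equivariant program of bounded order has cost $\Omega(m^k)$.*
2. *A randomized algorithm with an isomorphism-invariant output distribution succeeds with probability at least $2/3$ in time $m\log^{O(k)}m$.*

## 7 Conclusions

For equivariant programs, the cost of a motif belongs to the distinctions it makes. On sparse graphs, each additional relation in a path or star costs a factor of $|R|$, even when a constant error is allowed. A design with the same expressive power and a lower worst-case cost has to leave the model, for instance by sampling.

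Our results are asymptotic, and the constants in the lower bounds depend doubly exponentially on the order. The exact sparse exponent of a general cyclic motif remains open where our upper and lower bounds differ. So does the extension to computations that merge elements into new indices.

## A Proof of Theorem 6.2

### A.1 A parity gadget

Fix an odd $\ell>K$. Let $P^\ell$ consist of $\ell$ copies of $P$ that share their relation variables. Its variable set is $Y=\Lambda\cup(X\times[\ell])$. We identify $X$ with its first copy.

Let $\Gamma$ join two distinct members of $Y$ when they share a fact of $P^\ell$. Duplicate edges, if necessary, so that all members of $\Lambda$ have the same degree. Each copy of $X$ is connected in $\Gamma$ and adjacent to every member of $\Lambda$. Write $\delta(y)$ for the set of edges at $y$.

For $\chi:Y\to\mathbb F_2$, define a KG $C(\chi)$. Its elements are the pairs $(y,a)$ with
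$$a\in\mathbb F_2^{\delta(y)},\qquad \sum_{e\in\delta(y)}a_e=\chi(y).$$
Such an element lies *over* $y$, and over the corresponding variable of $P$. A triple is a fact if it lies over a fact of $P^\ell$ and its members agree on all shared edges.

For $z\in\mathbb F_2^{E(\Gamma)}$, put $\partial z(y)=\sum_{e\in\delta(y)}z_e$. The *flip*
$$(y,a)\mapsto(y,a+z|_{\delta(y)})$$
is an isomorphism $C(\chi)\to C(\chi+\partial z)$. The edges of a walk from $y$ to $y'$, counted modulo 2, give $\partial z=1_y+1_{y'}$.

Set $C_0=C(0)$ and $C_1=C(1_{\alpha_1})$. A *section* is a homomorphism from $P$ that sends each variable to an element over it. A tuple of relations over $(\alpha_1,\dots,\alpha_k)$ is *good* if it extends to a section.

**Lemma A.1.** *Every such tuple is good in $C_0$. Exactly a fraction $1-2^{1-\ell}$ of them are good in $C_1$.*

*Proof.* A tuple fixes the bits on all edges at $\Lambda$. Let $s_i$ be the sum of the bits on edges between $\Lambda$ and copy $i$.

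Since $J_P$ is connected, a section stays within one copy. A section in copy $i$ amounts to assigning bits to the edges inside that copy so that every vertex of the copy has even total. Summing these equations gives $s_i=0$. Conversely, when $s_i=0$, they can be solved along a spanning tree. So a tuple fails to be good exactly when $s=(1,\dots,1)$.

In $C_j$ we have $\sum_i s_i=j$. Changing two bits at $\alpha_1$ toggles any chosen pair of coordinates of $s$, so all vectors with sum $j$ occur equally often. The all-ones vector has sum $1$ because $\ell$ is odd. ∎

### A.2 The knowledge graph

Let $t$ be least with $\theta=(1-2^{1-\ell})^t\le1/2$. Then $\theta>3/8$.

For $j\in\{0,1\}$, define $G_j$ as follows. An element over a variable $w$ of $P$ consists of:

- $t$ elements of $C_j$ over $w$, called its coordinates;
- a coset of $A_w$;
- if $w\in X$, a tag in $\mathbb Z_N$.

A triple over a fact of $P$ is a fact of $G_j$ if it is a fact in each coordinate, its three cosets have a common element, and its two tags are equal. All relation variables have the same number $M$ of elements over them.

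Add two entities $u_j,v_j$ and the facts $r(u_j,v_j)$ for all relations $r$ of $G_j$ over $\alpha_1$. We call these facts the *hub*, and $G_j$ together with its hub the *$j$th half*. Let $G$ be the disjoint union of the two halves and one further relation $q$. Our two links are $q(u_0,v_0)$ and $q(u_1,v_1)$.

For a fact $\alpha(x,y)$, exactly $\mathrm{wt}(\{x,\alpha,y\})$ triples of cosets have a common element. The number $t$ and the sizes of $C_0,C_1$ depend only on $P$ and $K$. This gives the stated size bounds.

### A.3 The links form a gap

Define sections and good tuples in $G_j$ as before. Because $\mathrm{wt}(\Lambda)=D^k$, any choice of cosets for the relation variables has a common element $g$. The cosets of $g$, together with a constant tag, extend that choice to all variables. Hence a tuple is good exactly when it is good in every coordinate. By Lemma A.1, $G_0$ has $M^k$ good tuples and $G_1$ has $\theta M^k$.

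**Case $k\ge2$.** The graph $\Gamma-\alpha_1$ is connected. Any even set of edges at $\alpha_1$ can therefore be completed, by paths avoiding $\alpha_1$, to a vector $z$ with $\partial z=0$. These flips and the translations by $A$ are automorphisms of each half, and they act transitively on its relations over $\alpha_1$. So in half $j$ those relations have a common degree $d_j$, and the probe value of link $j$ is $\exp(\mathrm i\ln(1+d_j))$.

A match of $P$ lies in one half. Classify the $Md_j$ tuples of $\mathrm{Eval}(P,G)$ whose first entry lies over $\alpha_1$ in half $j$ by their *pattern* $\sigma:\Lambda\to\Lambda$, where entry $i$ lies over $\sigma(\alpha_i)$.

Suppose that the image of $\sigma$ misses some $\alpha$. Flip every coordinate by a vector $z$ with $\partial z=1_{\alpha_1}+1_\alpha$. This is an isomorphism between the two halves once their relations over $\alpha$ are deleted. Thus $\sigma$ contributes equally to both halves.

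Suppose that $\sigma$ is bijective. A match with this pattern avoids the hub, which uses only relations over $\alpha_1$. Projecting the match to $P$ gives an endomorphism that permutes $\Lambda$, hence an automorphism. Precomposing the match with its inverse gives a section. Conversely, precomposing a section with an automorphism gives a match. So if $\sigma$ comes from an automorphism, it contributes exactly the number of good tuples. Otherwise it contributes nothing.

The identity is such a pattern. For some $U\ge0$ and $a\ge1$, we obtain
$$d_0=U+aM^{k-1},\qquad d_1=U+a\theta M^{k-1}.$$
Also $d_0\le(kM)^{k-1}$. Therefore
$$\frac1{4k^{k-1}}\le\frac{d_0-d_1}{1+d_0}\le\ln\frac{1+d_0}{1+d_1}\le\ln\frac83<1.$$
Since $|e^{\mathrm ix}-1|\ge x/2$ on $[0,1]$, the probe values are at distance at least $\varepsilon_k$.

**Case $k=1$.** A reduced unary motif that maps to a single non-loop fact is trivial. So the hubs contain no match. By the same projection argument, a relation has degree $1$ if it is good and degree $0$ otherwise. The probe values are at distance
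$$(1-\theta)\,|e^{\mathrm i\ln2}-1|\ge(\ln2)/4>1/8.$$

### A.4 Small tables cannot separate the links

The *sort* of an element of $G_0$ or $G_1$ is the vector in $Y^t$ over which its coordinates lie. The sort of an entity specifies a *copy vector* in $[\ell]^t$. Give $q,u_0,u_1,v_0,v_1$ the special sort $*$.

For a set $S$ of sorts, let $B(S)$ be the set of variables of $P$ underlying its non-special members. Call $S$ *safe* if it involves at most $K$ copy vectors and $B(S)$ does not cover $\mathcal B$. Subsets of safe sets are safe. A tuple is safe if its set of sorts is safe.

**Lemma A.2.** *In either run, a table with an unsafe row has at least $\min\{\mathrm{wt}(\mathcal B),N^{K+1}\}$ rows. If its order is at most $K$, it has at least $\mathrm{wt}(\mathcal B)$ rows.*

*Proof.* By induction on the operations, every table is invariant under the automorphisms of $G$ that fix the five special elements.

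Translating all cosets by a member of $A$ is such an automorphism. Under these translations, a tuple with sort set $S$ has an orbit of size $\mathrm{wt}(B(S))$. This is at least $\mathrm{wt}(\mathcal B)$ if $B(S)$ is a cover.

Outside the hubs, the two entities of a fact have the same copy vector. We may therefore shift the tags independently for each copy vector. A tuple involving more than $K$ copy vectors has an orbit of size at least $N^{K+1}$. Such a tuple has length greater than $K$. ∎

It remains to show that the outputs agree if all rows in both runs are safe.

For safe $S$, the members of $\mathcal B$ disjoint from $B(S)$ are connected and touch pairwise. They lie in a single component $\beta(S)$ of $H_P-B(S)$. Regard $\beta(S)$ as a subset of $Y$ through the first copy, and put
$$Z(S)=\{(z_1,\dots,z_t):\text{for each }p,\ \partial z_p=1_{\alpha_1}+1_{y_p}\text{ for some }y_p\in\beta(S)\}.$$
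This set is nonempty because $\Gamma$ is connected.

Let $\Omega_S$ contain the special elements and all elements with sorts in $S$. For $z\in Z(S)$, define $f_z:\Omega_S\to\Omega_S$ as follows. On a non-special element, flip coordinate $p$ by $z_p$ for each $p$, keep the coset and tag, and move to the other half. Also exchange $u_0$ with $u_1$ and $v_0$ with $v_1$, and fix $q$.

No coordinate of an element of $\Omega_S$ lies over $y_p$, so these flips change parity exactly over $\alpha_1$. Hence $f_z$ is a well-defined, sort-preserving involution. It preserves facts and non-facts within $\Omega_S$, and it exchanges the two links.

**Lemma A.3.** *Let $S\subseteq S'$ be safe. Then $Z(S')\subseteq Z(S)$. Moreover, for every $z\in Z(S)$ there is $z'\in Z(S')$ such that $f_{z'}=f_z$ on $\Omega_S$.*

*Proof.* The component $\beta(S')$ avoids $B(S)$ and contains a member of $\mathcal B$. So $\beta(S')\subseteq\beta(S)$, which proves the first claim.

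For the second, fix a coordinate $p$. Take a path of $H_P$ inside $\beta(S)$ from $y_p$ to a vertex of $\beta(S')$. Each of its edges occurs in $\Gamma$, through the first copy, unless it joins two relation variables. Since $\ell>K$, some copy is not the $p$th entry of any copy vector of $S$. Replace each exceptional edge by a path through that copy.

The resulting walk avoids the $p$th coordinates of all sorts in $S$. Add its edges to $z_p$ to obtain $z'_p$. This moves $y_p$ into $\beta(S')$ without changing the flip on $\Omega_S$. ∎

Now suppose that all rows in both runs are safe. We prove by induction that the runs perform the same operations, and that corresponding tables $T^0,T^1$ satisfy
$$T^0(\bar a)=T^1(f_z\bar a)\qquad\text{for all safe }S,\ z\in Z(S),\text{ and tuples }\bar a\text{ over }\Omega_S.\tag{1}$$

The input tables satisfy (1), and combining preserves it.

For an aggregation, the first part of Lemma A.3 lets us assume that $S$ is exactly the set of sorts of $\bar a$. Partition the extensions $\bar b$ by their sequence of sorts. Consider one part, and let $S'$ be $S$ together with its sorts.

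- If $S'$ is unsafe, this part contributes no row in either run.
- If $S'$ is safe, choose $z'$ by Lemma A.3. Then $f_{z'}$ permutes the part. By induction, the value at $(\bar a,\bar b)$ in the first run equals the value at $(f_z\bar a,f_{z'}\bar b)$ in the second.

The two multisets are therefore equal, which proves (1) for the new table.

Finally, the empty set of sorts is safe, so (1) says that all order-zero tables agree. The runs choose the same next operation, and eventually the same output. Together with Lemma A.2, this proves Theorem 6.2. ∎

## B Proofs of the remaining results

Every motif has price $\Omega(m)$. Take a KG with $\Omega(m)$ facts in which one entity has exactly one incoming fact and another has none. The corresponding probe values have moduli $1$ and $0$, and the input table is already large. This proves every stated lower bound for the trivial motif, so below we may assume that $P$ is nontrivial.

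We use paddings of the following form. The group $A$ is a product of cyclic factors, each *visible* to some variables. The subgroup $A_w$ consists of the elements vanishing on all factors visible to $w$. Then $\mathrm{wt}(B)$ is the product of the orders of the factors visible to at least one member of $B$. Each relation variable sees exactly one factor, which is private to it and has order $D$.

Unless stated otherwise, $c$ is the constant of Theorem 6.2, $D=\lfloor\rho/c\rfloor$ and $N=1$.

### B.1 Proof of Theorem 6.3

**Upper bound.** The program reads $|V|$ and $|R|$ and chooses an optimal decomposition. Root it at a bag containing the clique $\Lambda$. From the leaves upward, store for each bag the assignments that satisfy the facts inside it and agree with a stored assignment of each child. Every fact lies in a bag, so projecting the root table to $\Lambda$ gives $\mathrm{Eval}(P,G)$. Each table has at most $W_P(n,\rho)$ rows.

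**Lower bound.** Seymour and Thomas (1993) prove that if every tree decomposition of a graph has a bag of size at least $s$, then the graph has a bramble whose covers all have size at least $s$.

The same holds with positive vertex weights in place of sizes. For integer weights, replace each vertex by a clique of that size, and join the cliques of adjacent vertices completely. A decomposition of the new graph gives one of the old graph: keep in each bag the vertices whose entire clique is present. The weight of the resulting bag is at most the size of the original one. In the other direction, a bramble of the new graph projects to a bramble of the old graph, and a cover of the projection lifts to a cover whose size equals its weight. This proves the integer case. Real weights follow by scaling and continuity, since there are finitely many brambles and families of bags.

Apply this to $H_P$, with weight $\ln n$ on $X$ and $\ln\rho$ on $\Lambda$. We obtain a bramble all of whose covers $B$ satisfy $n^{|B\cap X|}\rho^{|B\cap\Lambda|}\ge W_P(n,\rho)$. Give each entity variable a private factor of order $\lfloor n/c\rfloor$, and apply Theorem 6.2. ∎

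### B.2 Proof of Theorem 6.4

**Upper bound.** Orient each edge $xy$ of $J_P$ from $x$ to $y$ so that $|\Lambda_x|\le|\Lambda_y|$, and root the tree at a sink. For every non-root $x$ with parent $y$, we then have $|\Lambda_x|\le b$. This holds next to the root by construction, and the sets only shrink further down.

Working upward, store the assignments to $\{x,y\}\cup\Lambda_x$ that extend to all facts with an endpoint in $X_x$. This table is a join of fact tables and projections of the children's tables. Each row includes a fact between the images of $x$ and $y$, so there are at most $m\rho^{b-1}$ rows.

The root table assigns the root entity and all of $\Lambda$. It has at most $n\rho^k$ rows. It also has at most $m\rho^{k-1}$ rows, since one fact determines the root entity and one relation. Its projection to $\Lambda$ is $\mathrm{Eval}(P,G)$.

**The second term.** Use the bramble
$$\mathcal B_0=\{X,\{\alpha_1\},\dots,\{\alpha_k\}\}.$$
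Let all entity variables see one common factor of order $Q=\lfloor\min\{n/c,m/\rho\}\rfloor$. The KG of Theorem 6.2 belongs to $\mathcal G(n,m,\rho)$, and
$$\mathrm{wt}(\mathcal B_0)=QD^k=\Omega(\min\{m,n\rho\}\rho^{k-1}).\tag{2}$$
This argument does not use the shape of $P$.

**The first term.** If $m\le n\rho$, the first term is dominated by (2). If $|X|=1$, it equals $m$. Otherwise choose an edge $xy$ attaining $b$.

The sets $X_x$, $X_y$ and $\{\alpha,\alpha'\}$, for all $\alpha\in\Lambda_x$ and $\alpha'\in\Lambda_y$, form a bramble. Every cover contains two entity variables, and it contains all of $\Lambda_x$ or all of $\Lambda_y$.

Give each entity variable a private factor of order $Q_1$, and let all of them see a common factor of order $Q_0$, where
$$Q_1=\Big\lfloor\min\Big\{\frac m{n\rho},\frac nc\Big\}\Big\rfloor,\qquad Q_0=\Big\lfloor\frac n{cQ_1}\Big\rfloor.$$
One entity variable has weight at most $n/c$. Since $m\le n^2\rho$, two have weight $Q_0Q_1^2$ between $m/(4c^2\rho)$ and $m/\rho$. So the KG belongs to $\mathcal G(n,m,\rho)$, and every cover has weight at least $Q_0Q_1^2D^b=\Omega(m\rho^{b-1})$. ∎

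### B.3 Proof of Theorem 6.5

The lower bound for bounded order is (2) with $n=m$.

For unbounded order, assume $\varepsilon<1$ and take $K=\max\{3,\lceil k^2/\varepsilon\rceil\}$. Use $\mathcal B_0$ and one common entity factor of order $Q$, with
$$N=\lceil m^{\varepsilon/k}\rceil,\qquad D=\Big\lfloor\frac{\min\{\rho,m/N\}}c\Big\rfloor,\qquad Q=\Big\lfloor\frac m{cND}\Big\rfloor.$$
For sufficiently large $\rho$ these are positive, and the KG belongs to $\mathcal G(m,m,\rho)$. We have $QD^k=\Omega(m\rho^{k-1}/N^k)$ and $N^{K+1}\ge m^k\ge m\rho^{k-1}$. Part 2 of Theorem 6.2 gives the claim.

For the upper bound, let $P$ be repetition-free. Order its facts $e_1,\dots,e_k$ so that every suffix is connected. Let $X_j$ contain the entity variables that occur both in $e_1,\dots,e_j$ and in $e_j,\dots,e_k$. Let $T_j$ be the set of matches of $e_1,\dots,e_j$, projected to $X_j$ and their $j$ relation variables. It is obtained by projecting $T_{j-1}$ and joining with $E$.

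The connected suffix $e_j,\dots,e_k$ has at most $k-j$ entity variables outside $e_j$. So some $f\le k-j+1$ of the first $j$ facts together contain $X_j$. Since $m/\rho\le\rho$,
$$|T_j|\le m^f\rho^{j-f}=m\rho^{j-1}(m/\rho)^{f-1}\le m\rho^{k-1}.$$
Projecting $T_k$ gives $\mathrm{Eval}(P,G)$. ∎

### B.4 Proof of Theorem 6.6

**Lower bound.** Take $D=1$. For each set of the embedding, add a factor of order $Q=\lfloor(m/c)^{1/\lambda}\rfloor$ visible to exactly that set. Each fact and each entity variable has weight at most $Q^\lambda$. The sets form a bramble of $H_P$, and every cover has weight $Q^s$. Apply Theorem 6.2.

**Upper bound.** We give a version of Marx's splitting procedure that uses only our operations. The program takes $m=\max\{|V|,|E|,2\}$. Put $w=\mathrm{subw}(J_P)\ge1$, $d=|X|$, $L=m^{w+\varepsilon}$ and $\gamma=m^\eta$, where $0<\eta<\varepsilon/(3wd^2)$.

A *state* consists of a downward-closed family $\mathcal S$ of subsets of $X$ and, for each $B\in\mathcal S$, a table $T_B$ of at most $L$ assignments $B\to V$. A *solution* is a map $X\to V$ whose restrictions belong to all these tables.

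Initially, $\mathcal S$ contains the edges of $J_P$ and their subsets. For each edge, choose one fact of $P$ on it, and store all entity pairs joined by a fact of $G$ in that direction. A singleton stores $V$, and $T_\emptyset$ has one row. The entity map of every match is a solution.

For $C\subseteq B\in\mathcal S$, let $\Delta(B|C)$ be the largest number of rows of $T_B$ with a common restriction to $C$. For $B\notin\mathcal S$, put $\Delta(B|C)=L$. Write $\tau(B)=\Delta(B|\emptyset)$. Discard any state with an empty table, and apply the following rules while possible.

- **Split.** Suppose $C\subset B\in\mathcal S$ and $\Delta(B|C)\tau(C)>\gamma^2\tau(B)$. Call an assignment on $C$ heavy if it has more than $\Delta(B|C)/\gamma$ extensions in $T_B$. In one branch, keep only the heavy rows of $T_C$. In a second branch, delete from $T_B$ the rows with a heavy restriction. The first branch divides $\tau(C)$ by at least $\gamma$, and the second does the same to $\Delta(B|C)$.

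- **Join.** Suppose $B,C\in\mathcal S$ and $\tau(B)\Delta(C|B\cap C)<\tau(B\cup C)/\gamma$. Store the join of $T_B$ and $T_C$ on $B\cup C$, intersecting with the old table if there is one. Add its projections for all subsets missing from $\mathcal S$. This divides $\tau(B\cup C)$ by at least $\gamma$.

Every solution survives in some branch. No value $\Delta(\cdot|\cdot)$ increases, and all lie in $[1,L]$. So the recursion has depth $O(3^d\log_\gamma L)=O(1)$. All tests use order-zero tables.

In a final state, the failure of both rules gives
$$\tau(C)\le\gamma^2\tau(B)\quad(C\subseteq B),\qquad \tau(B\cup C)\,\tau(B\cap C)\le\gamma^3\tau(B)\,\tau(C)$$
for sets $B,C$ in $\mathcal S$. The first inequality also holds for $B\notin\mathcal S$, since $\tau\le L$. If $B$ or $C$ is outside $\mathcal S$, then so is their union, and the second inequality follows from the first. Hence
$$h(B)=\log_m\tau(B)+3\eta|B|(2d-|B|)$$
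is a polymatroid. Indeed, the added term increases by at least $3\eta$ under strict inclusion, and it has submodular slack at least $6\eta$ on incomparable sets.

On edges, $h\le1+3\eta d^2$. Some decomposition of $J_P$ therefore has $h(B)\le w(1+3\eta d^2)<w+\varepsilon$ on every bag. Thus $\tau(B)<L$, and every bag belongs to $\mathcal S$.

Add $\Lambda$ to each bag and run the procedure of B.1, restricted to $T_B\times R^\Lambda$. At cost $O(\rho^kL)$, this returns a subset of $\mathrm{Eval}(P,G)$ that contains every tuple witnessed by a solution of the state. The union over the constantly many final states is $\mathrm{Eval}(P,G)$. ∎

### B.5 Proof of Corollary 6.7

The upper bound is Theorem 6.4. If $k\ge2$, Theorem 6.5 gives $\Omega(m^2)$. If $J_P$ has a cycle, partition its vertices into three arcs. They form a clique embedding of load $2$, so Theorem 6.6 gives $\Omega(m^{3/2})$. ∎

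### B.6 Proof of Corollary 6.8

Part 1 follows from Theorem 6.5.

For part 2 we use a theorem of Dell, Lapinskas and Meeks (2022), applied to query answers as in Focke et al. (2022). Suppose an oracle decides, for any $k$ disjoint vertex sets, whether a $k$-uniform hypergraph on $\nu$ vertices has an edge with one vertex in each set. For fixed $k$, relative error and failure probability, the number of edges can then be approximated with $\log^{O(k)}\nu$ oracle calls and $\nu\log^{O(k)}\nu$ further time.

For a relation $r$, take the hypergraph on $[k]\times R$ with an edge $\{(1,r_1),\dots,(k,r_k)\}$ for every tuple of $\mathrm{Eval}(P,G)$ with $r_1=r$. It has $\deg(r)$ edges. An oracle call reduces to $k!$ tests for a match in which each relation variable is confined to a given set. Since $P$ is repetition-free, these restrictions apply to its facts separately. Since $J_P$ is a tree, a pass from the leaves decides each test in time $O(m\log m)$.

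If no fact enters $v$, return zero. Otherwise sample $O(\varepsilon^{-2})$ such facts independently and uniformly. By Chebyshev's inequality, the mean of their probe summands is within $\varepsilon/2$ of the probe value with probability at least $5/6$. Approximate the degrees of their relations within factors $1\pm\varepsilon/4$, with total failure probability at most $1/6$. This changes each summand by at most $\varepsilon/2$.

The total time is $m\log^{O(k)}m$. Relabelling the entities and relations uniformly at random at the start, and sorting the facts, makes the output distribution invariant under isomorphisms. ∎
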